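\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\sG}{\mathcal G}
\DeclareMathOperator{\supp}{supp}

\title{A sharp order condition for Markov equilibria in multi-player stopping games on a spider}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted $N$-player stopping games driven by a time-homogeneous diffusion on a spider, of which the real line is a special case. Each player may stop on a territory made of finitely many closed intervals. The payoffs are continuous, satisfy a growth condition and may depend on who stops. A tie with an opponent pays no more than the better of stopping alone and letting that opponent stop.

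Let $M_{ij}$ be the amount Player $i$ gains if Player $j$ stops in her place. We prove that there is an exact subgame-perfect Nash equilibrium (SPNE) in randomised Markov strategies provided that, wherever territories meet, $M$ strictly exceeds off the diagonal some semimonotone matrix with zero diagonal. The condition is sharp: for a matrix $K$ with zero diagonal, the bounds $M_{ij}>K_{ij}$ guarantee such an SPNE if and only if $K$ is semimonotone. This equivalence persists within the spider games of Hobson and Liu, and within games for Brownian motion on the line. In particular, the linear game of Hobson and Liu has an SPNE for all parameter values, once the players may randomise and may stop at the vertex.
\end{abstract}

\section{Introduction}

The aim of this paper is to determine which order conditions on the payoffs guarantee a Markovian subgame-perfect Nash equilibrium (SPNE) in an $N$-player Dynkin game, when the underlying process is a diffusion on a spider or on the line. The classical order condition says that each player would rather an opponent stopped the game than stop it herself. With three or more players it also matters which opponent stops, and the relevant object is the matrix
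\[
M_{ij}(x)=\big(\text{payoff to $i$ if $j$ stops at $x$}\big)-\big(\text{payoff to $i$ if $i$ stops at $x$}\big).
\]
A negative entry means that Player $i$ would like to pre-empt Player $j$.

Our starting point is the game of Hobson and Liu \cite{HL}, in which each player owns one ray of a spider Brownian motion. They give sufficient conditions for an SPNE in threshold strategies, together with examples in which no such equilibrium exists. Away from the vertex only one player can act, so in their game the competition to stop is concentrated at a single point. This suggests that existence should be governed by the one matrix $M(0)$, whatever the shape of the payoffs along the rays.

We show that the property which matters is semimonotonicity, a notion from the theory of linear complementarity. We allow each player a territory made of finitely many closed intervals, and territories may overlap. Our standing assumptions are time-homogeneity (which holds in \cite{HL} after scaling), discounting, continuous payoffs with a growth condition, and a bound on the payoffs from ties. Theorem~\ref{thm:existence} gives an exact SPNE in randomised Markov strategies if, at each point, the matrix $M(x)$ of the players who may stop there strictly exceeds a semimonotone matrix off the diagonal. Nothing is required at points which belong to one territory only. Theorem~\ref{thm:sharp} is the converse: a strict lower bound $M_{ij}>K_{ij}$ guarantees an SPNE only if $K$ is semimonotone. This is a statement about classes of games, and an individual game may have an equilibrium without satisfying the condition. The same theorem shows that the condition is not an artefact of ties or of Markov strategies. If stopping at the vertex is forbidden in the game of \cite{HL}, then for bounded payoffs the same matrices $K$ are exactly those which guarantee $\varepsilon$-Nash equilibria in arbitrary strategies.

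The main difficulty is as follows. Approximate equilibria with finite stopping rates are easy to construct. As the error tends to zero, the rates of several players might explode at the same point, and then the limit would not say who stops. We magnify the game around such a point and obtain a game with constant payoffs on an infinite spider, in which two players are active. A Liouville theorem (Proposition~\ref{prop:liouville}) shows that this is impossible.

For abstract payoff processes, Hamad\`ene and Zhang \cite{HZ} construct a two-player Nash equilibrium under the classical order condition, and Laraki and Solan \cite{LS} obtain two-player $\varepsilon$-equilibria without it. Hamad\`ene and Hassani \cite{HH} treat $N$ players under the classical condition, with payoffs which do not depend on which opponent stops. These equilibria need not be subgame-perfect. Laraki, Solan and Vieille \cite{LSV} give a three-player game with no $\varepsilon$-equilibrium for small $\varepsilon$. This contrasts with discrete time, where Simon, Solan and Tomkowicz \cite{SST} need no order condition if the filtration is conditionally atomless.

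For linear diffusions, De Angelis, Ferrari and Moriarty \cite{DFM} find two-player threshold equilibria under geometric conditions, and Christensen and Oli\'u \cite{CO} construct equilibria of symmetric winner-takes-all games with many players. The results closest to ours are those of D\'ecamps, Gensbittel and Mariotti \cite{DGM} and Christensen and Schultz \cite{CS}, who obtain a randomised Markov equilibrium for two players on an interval when $M_{12}\geq0$ and $M_{21}\geq 0$. For two players our condition reads $\max(M_{12},M_{21})>0$. It therefore allows one player to prefer pre-emption, but it does not cover their boundary case $M_{12}=M_{21}=0$. We take the description of Markov strategies by a set and a measure from \cite{DGM}, and the idea of first restricting stopping to a finite set from \cite{CS}.

Linear complementarity was brought into the study of quitting games, which are discrete-time stopping games with constant payoffs, by Solan and Solan \cite{SS}. Ashkenazi-Golan, Krasikov, Rainer and Solan \cite{AKRS} obtain $\varepsilon$-equilibria of quitting games under a condition on all principal submatrices which is closely related to semimonotonicity. Our Lemma~\ref{lem:approx} adapts the idea behind their viability argument. Deriving a priori bounds from a Liouville theorem is a standard device for elliptic equations, and our choice of the point to magnify follows the doubling argument of Pol\'a\v{c}ik, Quittner and Souplet \cite{PQS}.

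In Section 2 we formulate the game, prove a verification theorem and the existence theorem, and solve an example with linear payoffs. In Section 3 we show that the order condition is sharp, and solve an example with cyclic pre-emption.

\section{The $N$-player game with a spider diffusion}

\subsection{Game formulation}

The state space $E$ consists of finitely many copies of $[0,\infty)$, at least two, which we call rays and which are joined at a vertex $0$. Ray $e$ has a weight $p_e>0$, with $\sum_e p_e=1$, and continuous coefficients $b_e$ and $\sigma_e>0$ on $[0,\infty)$. An open ray is a ray with the vertex removed.

\begin{definition}
A spider diffusion is a continuous, non-exploding strong Markov process $X$ on $E$ which spends zero Lebesgue time at the vertex and satisfies
\begin{equation}\label{eq:sde}
dR^e_t=\II_{\{R^e_t>0\}}\big(b_e(R^e_t)\,dt+\sigma_e(R^e_t)\,dB_t\big)+p_e\,dL_t .
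\end{equation}
Here $R^e_t$ is the distance of $X_t$ from the vertex if $X_t$ is on ray $e$, and is zero otherwise. The process $B$ is a Brownian motion, and $L$ is a continuous increasing process which grows only when $X=0$.
\end{definition}

See Freidlin and Sheu \cite{FS} for this description. Two rays of equal weight give a diffusion on $\RR$.

There are $N\geq2$ players. Player $i$ has a territory $D_i$, which is a finite union of closed intervals of the rays; single points and unbounded intervals are allowed. Let $I(x)=\{i:x\in D_i\}$. A strategy for Player $i$ is a stopping time $\tau_i$ with $X_{\tau_i}\in D_i$ on $\{\tau_i<\infty\}$. It may depend on a private random variable, independent of $X$ and of the variables of the other players. Let $\bar\tau=\min_j\tau_j$ and $A=\{j:\tau_j=\bar\tau\}$. For a discount rate $\rho>0$, the expected payoff of Player $i$ is
\[
P^i(x;\tau_1,\dots,\tau_N)=\EE_x\big[e^{-\rho\bar\tau}\sG^i_A(X_{\bar\tau})\II_{\{\bar\tau<\infty\}}\big],
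\]
where the $\sG^i_A$ are Borel functions on $E$. We write $\sG^i_j$ for $\sG^i_{\{j\}}$.

On ray $e$, let $\phi$ and $\psi$ solve $\frac12\sigma_e^2f''+b_ef'=\rho f$ with $\phi(0)=\psi'(0)=1$ and $\phi'(0)=\psi(0)=0$. This defines two continuous functions on $E$, with $\phi\geq1$.

\begin{assumption}\label{ass:standing}
\begin{enumerate}
\item[(i)] Each $\sG^i_A/\phi$ is bounded. Each $\sG^i_j$ is continuous, and $\sG^i_j/\phi\to0$ at infinity along every ray.
\item[(ii)] For $i\neq j$ we have $\sG^i_{\{i,j\}}\leq\max(\sG^i_i,\sG^i_j)$ on $D_i\cap D_j$.
\end{enumerate}
\end{assumption}

Part (ii) holds if ties are broken by a lottery, or if each player in a tie is paid as though she had stopped alone, as in \cite{HL,DGM}.

In \cite{HL} the process is a spider Brownian motion with $N$ rays and radial part $R$, and the payoffs are $(1+t)^{-1/2}\sG^i_j(R_t/\sqrt{1+t})$. In terms of $z=R_t/\sqrt{1+t}$ and the time $\log(1+t)$, this is our game with
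\[
b_e(z)=-z/2,\qquad \sigma_e=1,\qquad \rho=\tfrac12,\qquad \phi(z)=e^{z^2/2},\qquad \psi(z)=\phi(z)\int_0^ze^{-u^2/2}du .
\]
When $D_j$ is ray $j$, including the vertex, we call it a \emph{Hobson--Liu game}. Stopping at the vertex is allowed in the two-player game of \cite{HL}, but is excluded in their formal $N$-player definition. That variant is treated in Theorem~\ref{thm:sharp}(v).

As in Dayanik and Karatzas \cite{DK}, we use the coordinate $y=\psi/\phi$ on each ray. If $s$ is the scale function of the ray with $s'(0)=1$, then $dy=ds/\phi^2$, and $\phi$ is increasing and strictly convex as a function of $s$. Hence ray $e$ becomes a bounded interval $[0,\ell_e)$. We call $\ell_e$ its end. Unless stated otherwise, distances, derivatives and convexity now refer to $y$. Set
\[
G^i_j=\sG^i_j/\phi,\qquad G_j=(G^i_j)_{1\leq i\leq N},\qquad g^i=G^i_i,\qquad \Phi_t=e^{-\rho t}\phi(X_t).
\]
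The functions $G^i_j$ vanish at the ends. Let $C=\max_{i,j}\sup|G^i_j|$.

Let $w$ be continuous on an open set $U\subseteq E$, and suppose that its second derivatives $w_e''$ along the open rays are measures of finite variation on compact subsets of $U$. Let $\Delta w$ be the signed measure which equals $p_ew_e''$ on the open ray $e$ and has the atom $\sum_ep_ew_e'(0+)$ at the vertex. Equivalently, $\Delta w=\nu$ if and only if
\begin{equation}\label{eq:weak}
\int w\,d(\Delta f)=\int f\,d\nu
\end{equation}
for all continuous, piecewise linear $f$ with compact support in $U$.

\begin{lemma}\label{lem:ito}
There is a jointly continuous family $(L^a_t)_{a\in E,t\geq0}$, with $L^a$ increasing in $t$ and growing only when $X=a$, which has the following property. If $A^\nu_t=\int L^a_t\,\nu(da)$ and $\Delta w$ is defined on $U$, then
\[
\Phi_tw(X_t)-\int_0^t\Phi_s\,dA^{\Delta w}_s
\]
is a local martingale up to the exit time of any compact subset of $U$. In particular $\Phi$ is a positive local martingale.
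\end{lemma}

\begin{proof}
Let $Y^e=y(R^e)$, computed on ray $e$. By \eqref{eq:sde} and It\^o's formula, both $\Phi$ and $\Phi Y^e-p_e\int\Phi\,dL$ are local martingales. Therefore $\II_{\{Y^e>0\}}(\Phi\,dY^e+d\langle\Phi,Y^e\rangle)$ is the differential of a local martingale.

For $a$ on the open ray $e$, let $L^a$ be the semimartingale local time of $Y^e$ at $y(a)$, divided by $2p_e$. Let $L^0=L$. The right local time of $Y^e$ at zero is $2p_eL$, so the family is jointly continuous by \cite[Theorem VI.1.7]{RY}. After modifying $w$ away from the compact set we may take $U=E$. Then $w(X)=w(0)+\sum_e(w_e(Y^e)-w(0))$, and the It\^o--Tanaka formula gives
\[
dw(X)=\sum_e\II_{\{Y^e>0\}}w_e'(Y^e-)\,dY^e+dA^{\Delta w}.
\]
The claim follows by integration by parts.
\end{proof}

\begin{definition}
A Markov strategy for Player $j$ is a pair $(S_j,\mu_j)$, where $S_j\subseteq D_j$ is closed and $\mu_j$ is a locally finite measure on $E\setminus S_j$ carried by $D_j$. It prescribes
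\[
\tau_j=\inf\{t\geq0:X_t\in S_j\text{ or }A^{\mu_j}_t\geq\xi_j\},
\]
where $\xi_j$ is a private unit exponential random variable. An SPNE is a profile of Markov strategies such that, from every starting point, no player can increase her payoff by changing to any other strategy, Markov or not.
\end{definition}

Thus Player $j$ stops for certain on $S_j$, and elsewhere stops at rate $\mu_j$ per unit of local time. If the $S_j$ are disjoint then ties have probability zero. A square-root threshold strategy of \cite{HL} has $\mu_j=0$ and $S_j$ a half-line.

\subsection{The order condition}

A square matrix $K$ is \emph{semimonotone} if for every non-zero vector $\lambda\geq0$ there is an index $i$ with $\lambda_i>0$ and $(K\lambda)_i\geq0$. The following lemma is classical, see \cite[Section 3.9]{CPS}. We include the short proof.

\begin{lemma}\label{lem:semi}
The following are equivalent.
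\begin{enumerate}
\item[(a)] $K$ is semimonotone.
\item[(b)] Each non-empty index set $J$ carries a probability vector $\pi$ with $(\pi^\top K)_j\geq0$ for all $j\in J$.
\item[(c)] Each non-empty index set $J$ carries a probability vector $\lambda$ with $(K\lambda)_i\geq0$ for all $i\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the minimax theorem, (b) fails if and only if some $J$ carries a probability vector $\lambda$ with $(K\lambda)_i<0$ for all $i\in J$. This is the negation of (a). In the same way, (c) fails if and only if some non-empty $J$ carries a vector $\pi\geq0$ with
\begin{equation}\label{eq:bad}
(\pi^\top K)_j<0\qquad\text{for all }j\in J.
\end{equation}
Suppose that (b) holds and that $J$ is a minimal set of this kind. Let $\pi'$ be given by (b) for $J$, and let $t$ be maximal subject to $\pi-t\pi'\geq0$. Then $\pi-t\pi'$ satisfies \eqref{eq:bad}, so it is non-zero, and its support is a proper subset of $J$. This contradicts minimality. Hence (b) implies (c), and the converse follows by transposition.
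\end{proof}

For matrices with zero diagonal, write $M\succ K$ if $M_{ij}>K_{ij}$ for all $i\neq j$. Call $M$ \emph{admissible} if $M\succ K$ for some semimonotone $K$ with zero diagonal. An admissible matrix is semimonotone, and its principal submatrices and positive multiples are admissible. Define
\[
M(x)=\big(\sG^i_j(x)-\sG^i_i(x)\big)_{i,j\in I(x)}.
\]

\begin{assumption}\label{ass:order}
$M(x)$ is admissible at each point $x$ which lies in two or more territories.
\end{assumption}

\begin{remark}\label{rem:pairwise}
A $2\times2$ matrix with zero diagonal is admissible if and only if $\max(M_{12},M_{21})>0$. In any dimension it is sufficient that $M_{ij}+M_{ji}>0$ for all $i\neq j$. Indeed $M\succ K=\frac12(M-M^\top)$ in this case, and $K$ is semimonotone because $\lambda^\top K\lambda=0$.
\end{remark}

\begin{lemma}\label{lem:adm}
Let $M$ be admissible.
\begin{enumerate}
\item[(i)] If $\lambda\geq0$ has at least two positive entries, then $\lambda_i>0$ and $(M\lambda)_i>0$ for some $i$. In particular $\max(M_{jk},M_{kj})>0$ for $j\neq k$.
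\item[(ii)] For each non-empty $J$, either there is $j\in J$ with $M_{jk}>0$ for all $k\in J\setminus\{j\}$, or $J$ carries a probability vector $\pi$ with $(\pi^\top M)_k>0$ for all $k\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M\succ K$ with $K$ semimonotone. In (i) we have $(M\lambda)_i>(K\lambda)_i$ for every $i$. For (ii), take $\pi$ from Lemma~\ref{lem:semi}(b). The first alternative holds if $\pi$ has only one positive entry, and the second holds otherwise.
\end{proof}

\subsection{The optimal stopping problem for Player $i$}

Suppose that the opponents of Player $i$ use Markov strategies, and write her candidate value as $\phi v^i$. We expect $v^i$ to dominate $g^i$ on her territory, with equality wherever she stops. We also expect her value process to be a martingale if she follows her strategy, and a supermartingale if she waits. The next definition records these conditions, with an error $\delta$ in the first.

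\begin{definition}\label{def:solution}
Let $\delta\geq0$. A \emph{$\delta$-solution} consists of a bounded continuous function $v:E\to\RR^N$ and Markov strategies $(S_j,\mu_j)$, with the $S_j$ disjoint, such that for every $i$
\begin{align}
&v^i\geq g^i-\delta\quad\text{on }D_i,\label{S1}\\
&v=G_i\quad\text{on }S_i,\qquad v^i\leq g^i\quad\text{on }\supp\mu_i,\label{S2}\\
&-\Delta v^i=\sum_k(G^i_k-v^i)\mu_k\quad\text{on }E\setminus\bigcup_kS_k,\label{S3}\\
&-\Delta v^i\geq\sum_{k\neq i}(G^i_k-v^i)\mu_k\quad\text{on }E\setminus\bigcup_{k\neq i}S_k.\label{S4}
\end{align}
A \emph{solution} is a $0$-solution. A $\delta$-solution is \emph{finite} if every $S_j$ is empty and every $\mu_j$ is finite.
\end{definition}

For a finite $\delta$-solution, \eqref{S4} follows from \eqref{S2} and \eqref{S3}.

\begin{theorem}[Verification theorem]\label{thm:verification}
Suppose that Assumption~\ref{ass:standing} holds, and consider a $\delta$-solution for which $v$ vanishes at the ends. Under the profile $(S_j,\mu_j)_j$ the payoff of Player $i$ from $x$ is $\phi(x)v^i(x)$, and no deviation pays her more than $\phi(x)(v^i(x)+\delta)$. In particular, if $\delta=0$ the profile is an SPNE.
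\end{theorem}

\begin{proof}
By conditioning on her private variable, it suffices to consider a deviation of Player $i$ to an ordinary stopping time $\tau$. Let $\sigma$ be the first entry time of $\bigcup_{k\neq i}S_k$. Let $H=\sum_{k\neq i}A^{\mu_k}$ on $[0,\sigma)$, extended to $\sigma$ by continuity in $[0,\infty]$, with $H_0=0$. Given the path of $X$, the first opponent to stop is $k$, and does so in $dt$ with $t<\sigma$, with probability $e^{-H_t}dA^{\mu_k}_t$. Hence, almost surely, Player $i$ can be in a tie only at time $\sigma$, and only with the one opponent whose set $S_k$ contains $X_\sigma$.

For $t\leq\sigma$ let
\[
W_t=e^{-H_t}\Phi_tv^i(X_t)+\sum_{k\neq i}\int_0^te^{-H_s}\Phi_sG^i_k(X_s)\,dA^{\mu_k}_s .
\]
By Lemma~\ref{lem:ito}, on $[0,\sigma)$ the process $W$ is a local martingale plus $\int e^{-H}\Phi\,dA^\nu$, where $\nu=\Delta v^i+\sum_{k\neq i}(G^i_k-v^i)\mu_k$. By \eqref{S4} we have $\nu\leq0$. Let $T_n\uparrow\infty$ be the first time at which $\sum_eR^e\geq n$. Up to $\sigma\wedge T_n$ the process $W$ is bounded and continuous, so
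\[
\phi(x)v^i(x)\geq\EE_x[W_{\tau\wedge\sigma\wedge T_n}]
=\EE_x[\Phi_{\bar\tau}Z;\ \bar\tau<T_n]+\EE_x[\Phi_{T_n}v^i(X_{T_n});\ T_n\leq\bar\tau,\ T_n<\infty].
\]
Here $Z=G^i_k(X_{\bar\tau})$ if opponent $k$ ends the game before $\tau\wedge\sigma$, and $Z=v^i(X_{\bar\tau})$ otherwise.

Since $\Phi$ is a positive supermartingale and $v$ vanishes at the ends, the last term tends to zero. Dominated convergence then gives $\EE_x[\Phi_{\bar\tau}Z;\bar\tau<\infty]\leq\phi(x)v^i(x)$. By \eqref{S1}, \eqref{S2} and Assumption~\ref{ass:standing}(ii), the realised payoff of Player $i$ is at most $\Phi_{\bar\tau}(Z+\delta)$. This proves the bound on deviations.

To find the payoff under the profile itself, repeat the argument with $\tau=\infty$ and with all sums and unions taken over every $k$. Now $\nu=0$ by \eqref{S3}, and the realised payoff equals $\Phi_{\bar\tau}Z$ by \eqref{S2}.
\end{proof}

\subsection{Existence of a subgame-perfect Nash equilibrium}

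\begin{theorem}\label{thm:existence}
Under Assumptions~\ref{ass:standing} and \ref{ass:order} there exists an SPNE. It can be chosen so that ties have probability zero and the equilibrium payoffs are continuous in the starting point.
\end{theorem}

The proof has three ingredients: approximate solutions, a compactness lemma and a Liouville theorem. We will use two elementary facts about $\Delta$.

\begin{enumerate}
\item[(F1)] $\Delta w^+\geq\II_{\{w>0\}}\Delta w$. This is Kato's inequality. It follows from $\Delta F(w)\geq F'(w)\Delta w$, for smooth convex $F$ with $F'\uparrow\II_{(0,\infty)}$.
\item[(F2)] Suppose that the $w_n$ are uniformly bounded on $U$ and that $\Delta w_n\geq-\nu_n$, for positive measures $\nu_n$ of bounded mass. Then, locally in $U$, the measures $|\Delta w_n|$ have bounded mass and the $w_n$ are uniformly Lipschitz. The first claim follows from \eqref{eq:weak} with $f\geq0$. The second follows because the derivative of a function on an interval is controlled by its variation and by the supremum norm of the function.
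\end{enumerate}

\begin{lemma}\label{lem:approx}
Under Assumptions~\ref{ass:standing} and \ref{ass:order}, for each $\delta>0$ there is a finite $\delta$-solution with finitely supported measures and $|v^i|\leq C$. The functions $v$ tend to zero at the ends, uniformly in $\delta$.
\end{lemma}

\begin{proof}
Let $\eta=\delta/2$. Choose a finite set $F\subset E$ which contains the vertex and the endpoints of all the territories, and such that each $g^i$ oscillates by at most $\eta$ on each component of $E\setminus F$. We extend any function $v$ on $F$ linearly to these components, with value zero at the ends. Then $\Delta v$ is carried by $F$, and its atom at $x$ is $c(x)(\bar v(x)-v(x))$. Here $c(x)>0$, and $\bar v(x)$ is a weighted average of the values at the neighbouring points of $F$ and neighbouring ends.

For $x\in F$ and non-empty $J\subseteq I(x)$, let $\lambda_{x,J}$ be given by Lemma~\ref{lem:semi}(c) for the matrix $M(x)$. Set $\lambda_{x,\emptyset}=0$. For $u\in\RR^N$ define
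\[
\zeta(x,u)=\frac1\eta\int_0^\eta\lambda_{x,J(u,t)}\,dt,\qquad J(u,t)=\{i\in I(x):u_i<-t\}.
\]
This is continuous in $u$, and $\zeta_j(x,u)=0$ unless $j\in I(x)$ and $u_j<0$. If $i\in I(x)$ and $u_i\leq-\eta$, then $i\in J(u,t)$ for all $t<\eta$. In that case $\zeta(x,u)$ is a probability vector and $(M(x)\zeta(x,u))_i\geq0$.

Fix $n>2C/\eta$. By Brouwer's theorem there is $v:F\to[-C,C]^N$ such that
\begin{equation}\label{eq:brouwer}
v(x)=\frac{\bar v(x)+n\sum_j\zeta_jG_j(x)}{1+n\sum_j\zeta_j},\qquad\text{where }\zeta=\zeta(x,v(x)-g(x)).
\end{equation}
Let $\mu_j$ have the atom $nc(x)\zeta_j$ at each $x\in F$. Then \eqref{S2} holds, and \eqref{eq:brouwer} is \eqref{S3}. If $v^i(x)-g^i(x)\leq-\eta$ at some $x\in F\cap D_i$, then \eqref{eq:brouwer} gives
\[
v^i(x)-g^i(x)=\frac{\bar v^i(x)-g^i(x)+n(M(x)\zeta)_i/\phi(x)}{1+n}\geq-\frac{2C}{1+n}>-\eta,
\]
a contradiction. So $v^i\geq g^i-\eta$ on $F\cap D_i$. Any other point of $D_i$ lies in a component of $E\setminus F$ whose endpoints are ends or belong to $F\cap D_i$, and \eqref{S1} follows.

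Finally, let $\varepsilon>0$, and choose $a>0$ so that all $|G^i_k|\leq\varepsilon$ on the part $[a,\ell_e)$ of ray $e$. By \eqref{S3} and (F1), the functions $(\pm v^i-\varepsilon)^+$ are convex there. Hence $|v^i|\leq\varepsilon+C(\ell_e-y)/(\ell_e-a)$ on this interval, whatever the value of $\delta$.
\end{proof}

Conditions \eqref{S1}--\eqref{S4} are local and do not refer to the process. They make sense on open subsets of any spider, with rays of finite or infinite length and arbitrary positive weights. The next two results are stated in this generality.

\begin{lemma}[Compactness]\label{lem:compact}
Fix a spider $E$ and territories. Let $(v_n,\mu^n)$ be finite $\delta_n$-solutions, for payoffs $G_n$, on open sets which eventually contain each compact subset of $E$. Suppose that $\delta_n\to0$, that $v_n$ and $G_n$ are uniformly bounded, and that $G_n\to G$ locally uniformly. Suppose also that each point has a neighbourhood $U$ such that the second largest of the numbers $\mu^n_1(U),\dots,\mu^n_N(U)$ is bounded in $n$.

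Then there is a solution for the payoffs $G$ such that, along a subsequence, $v_n\to v$ locally uniformly and $\mu^n_j\to\mu_j$ vaguely on $E\setminus S_j$ for each $j$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\mu^n_j(U)$ converges in $[0,\infty]$, for each $j$ and each $U$ in a countable base. Let $S_j$ be the set of points all of whose neighbourhoods have $\mu^n_j$-mass tending to infinity. The sets $S_j\subseteq D_j$ are closed, and by hypothesis they are disjoint. Along a further subsequence, $\mu^n_j$ converges vaguely on $E\setminus S_j$ to a locally finite measure $\mu_j$ carried by $D_j$.

We claim that $(v_n)$ is equicontinuous at each point $x$. If $x\notin\bigcup_kS_k$, this follows from \eqref{S3} and (F2). Suppose that $x\in S_j$, and fix $i$ and $\eta>0$. Choose a neighbourhood of $x$ on which the masses of $\mu^n_k$, $k\neq j$, are bounded, and on which $|G^i_{n,j}-G^i_j(x)|\leq\eta$ for large $n$. For either choice of sign let $w_n=\pm(v^i_n-G^i_j(x))-\eta$. By \eqref{S3} and (F1) there is a constant $C'$ such that, on this neighbourhood,
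\[
\Delta w_n^+\geq w_n^+\mu^n_j-C'\sum_{k\neq j}\mu^n_k .
\]
By (F2), near $x$ the functions $w_n^+$ are uniformly Lipschitz and the integrals $\int w_n^+d\mu^n_j$ are bounded. Every neighbourhood of $x$ has $\mu^n_j$-mass tending to infinity, so $w_n^+(x)\to0$. Thus $|v^i_n-G^i_j(x)|\leq2\eta$ on a fixed neighbourhood of $x$, for all large $n$. This proves the claim, and shows that $v_n(x)\to G_j(x)$.

By the Arzel\`a--Ascoli theorem we may assume that $v_n\to v$ locally uniformly. Then \eqref{S1} holds with $\delta=0$, and $v=G_j$ on $S_j$. If $v^j(x)>g^j(x)$, then $\mu^n_j$ vanishes on a fixed neighbourhood of $x$ for large $n$, which gives the rest of \eqref{S2}. By \eqref{S4} and (F2), the masses of $|\Delta v^i_n|$ are locally bounded outside $\bigcup_{k\neq i}S_k$. Hence $\Delta v^i$ is a measure there, and by \eqref{eq:weak} it is the vague limit of $\Delta v^i_n$. So \eqref{S3} and \eqref{S4} pass to the limit.
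\end{proof}

In a solution, we say that Player $j$ is \emph{active} on the closed set $\Sigma_j=S_j\cup\supp\mu_j$. Note that $v^j=g^j$ on $\Sigma_j$.

\begin{prop}[Liouville theorem]\label{prop:liouville}
Consider a spider with infinite rays, on which each territory consists of the vertex and some of the rays, possibly none. Suppose that the payoffs are constants, $G^i_j=M_{ij}$, with $M$ admissible. Then in any solution at most one of the sets $\Sigma_j$ is non-empty.
\end{prop}

\begin{proof}
Here $g=0$. We use repeatedly that a non-negative concave function on an open interval vanishes identically if it vanishes at one point.

\emph{Step 1: each point $x$ of an open ray has a neighbourhood in which at most one player is active.} Let $J$ be the set of players $i$ whose territory contains the ray and for whom $v^i(x)=0$. Only players in $J$ are active near $x$, and $v^i\geq0$ on the ray for $i\in J$. We may assume that $J$ is non-empty.

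Suppose first that there is $j\in J$ such that $M_{jk}>0$ and $x\notin S_k$ for all $k\in J\setminus\{j\}$. By \eqref{S4}, near $x$ we have
\[
-\Delta v^j\geq\sum_{k\in J\setminus\{j\}}(M_{jk}-v^j)\mu_k,
\]
and the coefficients $M_{jk}-v^j$ are strictly positive. So $v^j$ is concave near $x$, and hence vanishes there. It follows that $\mu_k$ vanishes near $x$ for every $k\neq j$, as required. This case covers $x\in S_j$. For then $M_{kj}=v^k(x)=0$ for $k\in J\setminus\{j\}$, and so $M_{jk}>0$ by Lemma~\ref{lem:adm}(i).

Otherwise $x\notin\bigcup_kS_k$, and Lemma~\ref{lem:adm}(ii) provides a vector $\pi$. Let $w=\sum_{i\in J}\pi_iv^i$. By \eqref{S3}, near $x$ we have $-\Delta w=\sum_{k\in J}((\pi^\top M)_k-w)\mu_k$, again with strictly positive coefficients. The same argument shows that every $\mu_k$ vanishes near $x$.

\emph{Step 2: at most one player is active on each open ray.} Otherwise, choose a compact subinterval on which two players are active. By Step 1 the sets $\Sigma_j$ are disjoint there, so there is a closest pair of points $a\in\Sigma_j$ and $b\in\Sigma_k$ with $j\neq k$. Nobody is active strictly between them. By Lemma~\ref{lem:adm}(i) we may label the pair so that $M_{jk}>0$.

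By \eqref{S4} and Step 1, $v^j$ is concave on an open interval which contains $a$ and has $b$ as an endpoint. Since $v^j(a)=0$, we obtain $v^j(b)=0$. Thus $v^j(b)\neq M_{jk}$, and $b\notin S_k$. Near $b$ we then have $-\Delta v^j\geq(M_{jk}-v^j)\mu_k$, and as in Step 1 the measure $\mu_k$ vanishes near $b$. This contradicts $b\in\Sigma_k$.

\emph{Step 3: the slopes at the vertex.} Now let $J=\{j:\Sigma_j\neq\emptyset\}$ and $u=(v^j)_{j\in J}$. If $j$ is active on an open ray then $v^j$ is concave there, by Step 2 and \eqref{S4}, and so vanishes on that ray. Any other $j\in J$ is active at the vertex. In both cases $v^j(0)=0$, so $u(0)=0$.

If nobody is active on the open ray $e$, then $u$ is linear and bounded there, and $u_e'(0+)=0$. If $k$ is active there, we claim that
\begin{equation}\label{eq:slope}
u_e'(0+)=\kappa_e\,(M_{ik})_{i\in J}\qquad\text{for some }\kappa_e\in(0,\infty).
\end{equation}
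Let $\beta\in\RR^J$, $c=\sum_{i\in J}\beta_iM_{ik}$ and $f=\beta\cdot u-c$. On the open ray, $f=0$ on $S_k$ and $\Delta f=f\mu_k$ off $S_k$. So $|f|$ is convex near each point where it is positive, and hence is convex on the ray. Being bounded, it is non-increasing, and $|f(0)|=|c|$.

If $c=0$ then $\beta\cdot u$ vanishes on the ray. Suppose that $c\neq0$. Then $0\notin S_k$, so $\mu_k$ is finite near the vertex and $f$ has a finite slope there. If this slope were zero then $|f|$, and hence $f$, would be constant. The open ray would then meet neither $S_k$ nor $\supp\mu_k$, contrary to our assumption. So $|f|$ has negative slope at the vertex. In all cases $\beta\cdot u_e'(0+)$ has the same sign as $c$. Since $\beta$ is arbitrary, \eqref{eq:slope} follows.

\emph{Step 4: the balance at the vertex.} Suppose that $|J|\geq2$. For $k\in J$ with $0\notin S_k$, let
\[
\lambda_k=\mu_k(\{0\})+\sum_e p_e\kappa_e>0,
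\]
where the sum is over the open rays on which $k$ is active. If $0\notin\bigcup_kS_k$, then \eqref{S3} at the vertex reads $\sum_{k\in J}M_{ik}\lambda_k=0$ for all $i\in J$. This contradicts Lemma~\ref{lem:adm}(i). If $0\in S_j$, then $M_{kj}=v^k(0)=0$ and hence $M_{jk}>0$ for all $k\in J\setminus\{j\}$. But \eqref{S4} at the vertex reads $\sum_{k\in J\setminus\{j\}}M_{jk}\lambda_k\leq0$, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $(v_n,\mu^n)$ be given by Lemma~\ref{lem:approx} with $\delta_n=1/n$. Call an open ball $B(x,r)$ \emph{$n$-contested} if $r\mu^n_j(B(x,r))\geq1$ for at least two players $j$. We claim that each $x_0\in E$ is the centre of a ball which is $n$-contested for only finitely many $n$.

Given the claim, Lemma~\ref{lem:compact} yields a solution. It vanishes at the ends by the last statement of Lemma~\ref{lem:approx}, and Theorem~\ref{thm:verification} completes the proof.

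Suppose that the claim fails at $x_0$. Along a subsequence there are then radii $r_n\to0$ such that $B(x_0,r_n)$ is $n$-contested. Starting from this ball, repeat the following step for as long as possible: replace the current ball $B(x,r)$ by an $n$-contested ball $B(x',r/2)$ with $d(x,x')\leq\sqrt r$. The procedure terminates because the measures $\mu^n_j$ are finite, and it moves the centre by at most $4\sqrt{r_n}$ in total. We obtain $n$-contested balls $B(x_n,\varrho_n)$, with $x_n\to x_0$ and $\varrho_n\to0$, such that
\begin{equation}\label{eq:picked}
B(x,\varrho_n/2)\text{ is not $n$-contested whenever }d(x,x_n)\leq\sqrt{\varrho_n}.
\end{equation}

We now magnify by the factor $1/\varrho_n$. Along a further subsequence, one of two cases occurs.
\begin{enumerate}
\item[(a)] The ratio $d(x_n,x_0)/\varrho_n$ is bounded. We dilate a small fixed ball about $x_0$. The images exhaust a spider with one infinite ray for each direction at $x_0$. If $x_0$ lies on the open ray $e$ there are two directions, each of weight $p_e$.
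\item[(b)] The ratio tends to infinity, and $x_n$ approaches $x_0$ from a single direction. We dilate $B(x_n,d(x_n,x_0))$ about $x_n$. The images exhaust a line, which is a spider with two rays of equal weight.
\end{enumerate}
In both cases the image of $x_n$ stays bounded. The territories have finitely many endpoints. Hence, for large $n$, the image of each territory is the trace of a fixed set, which is either empty or consists of the vertex and some rays. Discard the players for whom it is empty; their measures vanish on the dilated ball. The remaining players belong to $I(x_0)$.

Transport $v_n$, $G$ and $\mu^n$ by the dilation. Multiply the measures by $\varrho_n$, and subtract $g^i(x_0)$ from $v^i_n$ and from each $G^i_j$. This produces uniformly bounded finite $\delta_n$-solutions, for payoffs which converge locally uniformly to the constants $M_{ij}(x_0)/\phi(x_0)$. By \eqref{eq:picked}, in any fixed ball of radius $1/2$ the second largest mass is less than $2$ for large $n$. So Lemma~\ref{lem:compact} gives a solution for these constant payoffs.

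Since $B(x_n,\varrho_n)$ is $n$-contested, there are two players whose rescaled measures give mass at least $1$ to a fixed compact set, for infinitely many $n$ in the subsequence. If $\Sigma_j$ were empty, the rescaled measures of Player $j$ would tend vaguely to zero on the whole spider. Hence both players are active in the limit. This contradicts Proposition~\ref{prop:liouville} and proves the claim.
\end{proof}

\begin{corollary}\label{cor:HL}
A Hobson--Liu game which satisfies Assumption~\ref{ass:standing} has an SPNE whenever $M(0)$ is admissible. This holds in particular if there is a penalty for stopping at the vertex, that is, if $\sG^i_i(0)<\sG^i_j(0)$ for all $i\neq j$.
\end{corollary}

\begin{proof}
The territories meet only at the vertex. For the second statement take $K=0$.
\end{proof}

Here the growth condition is $\sG^i_j(z)=o(e^{z^2/2})$. None of the sign, monotonicity or unimodality hypotheses of \cite{HL} is needed.

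\subsection{An example with linear payoffs}

Corollary~\ref{cor:HL} applies to the payoffs $\sG^i_j(z)=Q^i_jz-\alpha_i\II_{\{i=j\}}$ of \cite{HL}, for every matrix $Q$, all weights and all $\alpha_i>0$. We illustrate it in the symmetric case
\[
p_e=1/N,\qquad \sG^i_i(z)=z-\alpha,\qquad \sG^i_j(z)=-\theta z\quad(j\neq i).
\]
For $N=2$ and large $\theta$ there is no symmetric threshold equilibrium \cite[Section 2.5]{HL}.

Let $\Gamma(z)=(z-\alpha+\alpha\phi(z))/\psi(z)$. Near zero and near infinity, $\Gamma$ lies strictly above its respective limits. It therefore has a maximiser $b^*\in(0,\infty)$. Set
\[
\theta_0=\frac{b^*-\alpha+N\alpha\phi(b^*)}{(N-1)b^*},\qquad \kappa=\frac{b^*(\theta-\theta_0)}{N\alpha\psi(b^*)}.
\]

\begin{prop}
Let $\theta\geq\theta_0$, and let ties satisfy Assumption~\ref{ass:standing}. Then there is an SPNE in which $S_j$ is the part $\{z\geq b^*\}$ of ray $j$ and $\mu_j$ is an atom of size $\kappa$ at the vertex.
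\end{prop}

\begin{proof}
Let $v=G_j$ on $S_j$. For $z<b^*$, let $v^i=-\alpha+\Gamma(b^*)y$ on ray $i$ and $v^i=-\alpha+\gamma y$ on the other rays, where $\gamma=(\alpha\phi(b^*)-\theta b^*)/\psi(b^*)$. Then $v$ is continuous and \eqref{S2} holds. Condition \eqref{S1} is the inequality $\Gamma\leq\Gamma(b^*)$. Condition \eqref{S3} reduces to
\[
-\tfrac1N\big(\Gamma(b^*)+(N-1)\gamma\big)=(N-1)\alpha\kappa,
\]
which holds by the choice of $\kappa$.

For \eqref{S4} it remains to show that $v^i$ is concave on ray $i$. The second derivative of $g^i$ with respect to $y$ has the sign of $\alpha-2z$. The line $-\alpha+\Gamma(b^*)y$ touches $g^i$ from above at $b^*$. Hence it is tangent there and $b^*\geq\alpha/2$, which gives concavity. Now apply Theorem~\ref{thm:verification}.
\end{proof}

In the original time scale, each player uses the threshold $b^*\sqrt{1+t}$. In addition she stops at the vertex at rate $\kappa/\sqrt{1+t}$ per unit of local time.

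\section{Sharpness of the order condition}

\subsection{A necessary and sufficient condition}

All games in this section satisfy Assumption~\ref{ass:standing}. Let $K$ be an $N\times N$ matrix with zero diagonal. We say that a game is \emph{$K$-ordered} if
\[
\sG^i_j(x)-\sG^i_i(x)>K_{ij}\qquad\text{for all }i\neq j\text{ and }x\in D_i\cap D_j .
\]
The choice $K=0$ is the strict form of the classical order condition.

\begin{theorem}\label{thm:sharp}
The following are equivalent.
\begin{enumerate}
\item[(i)] $K$ is semimonotone.
\item[(ii)] Every $K$-ordered game has an SPNE.
\item[(iii)] Every $K$-ordered Hobson--Liu game with bounded payoffs has an SPNE.
\item[(iv)] Every $K$-ordered game for Brownian motion on $\RR$, with bounded payoffs and all territories equal to $\RR$, has an SPNE.
\item[(v)] In every $K$-ordered Hobson--Liu game with bounded payoffs, if stopping at the vertex is forbidden, then for each $\varepsilon>0$ the game started at the vertex has an $\varepsilon$-Nash equilibrium, in strategies which need not be Markov.
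\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:existence} shows that (i) implies (ii), and (ii) contains (iii) and (iv).

\emph{(i) implies (v).} By Lemma~\ref{lem:approx} and Theorem~\ref{thm:verification}, there is an $\varepsilon/2$-Nash equilibrium from the vertex with empty sets $S_j$ and finitely supported measures $\mu_j$. Move the atom of $\mu_j$ at the vertex to distance $\eta$ along ray $j$. The new strategies never stop at the vertex. Let $\eta\downarrow0$. By joint continuity of the local times, the processes $A^{\mu_j}$ converge to the original ones almost surely, uniformly on bounded intervals. The payoff from a deviation to $\tau$ is the expected value at $\tau$ of
\[
e^{-\rho t-H_t}\sG^i_i(X_t)+\sum_{k\neq i}\int_0^te^{-\rho s-H_s}\sG^i_k(X_s)\,dA^{\mu_k}_s,\qquad H=\sum_{k\neq i}A^{\mu_k}.
\]
Since the payoffs are bounded and discounted, this process converges boundedly and uniformly in $t$, almost surely. The payoffs of the profile itself converge for the same reason. For small $\eta$ we therefore have an $\varepsilon$-Nash equilibrium.

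For the rest of the proof, suppose that $K$ is not semimonotone. By \eqref{eq:bad} there are a set $J$, a probability vector $\pi$ on $J$, a matrix $M\succ K$ and a constant $c>0$ such that
\[
c+(\pi^\top M)_j\leq0\qquad\text{for all }j\in J.
\]
In particular, for each $j\in J$ there is $i\in J$ with $M_{ij}<0$. Fix $\Lambda>\max_{i,j}K_{ij}$. We construct two $K$-ordered games, working in the original coordinates.

The first is a Hobson--Liu game. All its rays have length $\ell=\sqrt{\pi_0/2}$ in the coordinate $y$, where $\pi_0=3.14\ldots$; equivalently $\ell=\int_0^\infty e^{-u^2/2}du$. Let
\begin{equation}\label{eq:hq}
h(z)=\phi(z)-\frac{\psi(z)}\ell=\frac1\ell\int_0^\infty e^{-zu-u^2/2}du,\qquad q(z)=h(z)\Big(1-\frac{y(z)}\ell\Big).
\end{equation}
Then $q(0)=h(0)=1$, and $0<q<h<1$ away from the vertex. The process $e^{-\rho t}h(X_t)$ is a bounded martingale until the vertex is reached. Set
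\[
\sG^i_j=(c+M_{ij})q\quad(i\in J),\qquad \sG^k_j=-\Lambda q\,\II_{\{j=k\}}\quad(k\notin J).
\]
The second is a game for Brownian motion on $\RR$. With $s(x)=\min(|x|,1)$ and $m=\max_{i,j}M_{ij}^+$, set
\[
\sG^i_j=(1-s)(c+M_{ij})+s(M_{ij}^+-m)\quad(i\in J),\qquad \sG^k_j=-\Lambda\II_{\{j=k\}}\quad(k\notin J).
\]
In both games a player involved in a tie receives a negative constant lower than all the payoffs above, and the other players receive zero. In both games
\begin{equation}\label{eq:negative}
\sum_{i\in J}\pi_i\sG^i_j\leq0\quad\text{for }j\in J,\qquad\qquad\sG^i_i(0)=c\quad\text{for }i\in J.
\end{equation}

Suppose that either game has an SPNE. The sets $S_j$ are disjoint, since at a common point a player would gain by leaving the tie. So ties have probability zero. A player outside $J$ receives zero by never stopping, and hence ends the game with probability zero. By \eqref{eq:negative}, the $\pi$-average of the equilibrium payoffs from $0$ is at most zero. If $0\notin\bigcup_jS_j$, then each $i\in J$ could obtain $c>0$ by stopping at once. Hence $0\in S_j$ for some $j\in J$. Fix this $j$, and fix $i\in J$ with $M_{ij}<0$.

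\emph{(iii) fails.} Start the first game at a point $a$ of the open ray $i$. It ends no later than the first visit to the vertex, which is almost surely finite. Whatever Player $i$ does, she receives strictly less than $ce^{-\rho\bar\tau}h(X_{\bar\tau})$. Her expected payoff is therefore strictly less than $ch(a)$. But by stopping at radius $\eta\in(0,a)$ she obtains $ch(a)q(\eta)/h(\eta)$, which tends to $ch(a)$ as $\eta\downarrow0$. She has no best response, a contradiction.

\emph{(iv) fails.} In the second game suppose first that $1\notin S_j$, and let $b=\max(S_j\cap[0,1])<1$. A point $x$ just to the right of $b$ lies in none of the sets $S_k$, so from $x$ Player $i$ must receive at least $\sG^i_i(x)$. For $k\neq j$, the set $S_k$ avoids a neighbourhood of $b$ and $\mu_k$ is finite near $b$. Hence, as $x\downarrow b$, with probability tending to one the game is ended by Player $j$ no later than the first visit to $b$. The payoff of Player $i$ therefore tends to $\sG^i_j(b)=\sG^i_i(b)+(1-b)M_{ij}<\sG^i_i(b)$, a contradiction.

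So $1\in S_j$, and from $1$ Player $j$ receives $-m$. Let her wait instead until $X$ leaves $(1-\eta,1+\eta)$. The mean of $\sG^j_j$ at the exit point is $-m+(c+m)\eta/2$. The measures of her opponents are finite near $1$, and the expected local times before the exit are $O(\eta)$. So an opponent intervenes with probability $O(\eta)$. Since the payoffs are Lipschitz and $\sG^j_k(1)\geq-m$, an intervention costs her at most $O(\eta)$. Discounting changes her expected payoff by $O(\eta^2)$. She therefore obtains at least $-m+(c+m)\eta/2-O(\eta^2)$, which exceeds $-m$ for small $\eta$. This is again a contradiction.

\emph{(v) fails.} Forbid stopping at the vertex in the first game, and consider any $\varepsilon$-Nash equilibrium from the vertex. Ties are impossible, and all the stopping times are strictly positive. The time at which $X$ reaches radius $\eta$ on ray $i$ tends to zero almost surely as $\eta\downarrow0$. By stopping then, Player $i\in J$ obtains a payoff which tends to $c$. Hence $P^i\geq c-\varepsilon$. For $k\notin J$, comparison with never stopping gives
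\[
\EE_0\big[e^{-\rho\bar\tau}q(X_{\bar\tau});\ k\text{ ends the game}\big]\leq\varepsilon/\Lambda .
\]
Together with \eqref{eq:negative}, this gives
\[
c-\varepsilon\leq\sum_{i\in J}\pi_iP^i\leq N(c+m)\varepsilon/\Lambda,
\]
which is false for small $\varepsilon$.
\end{proof}

\subsection{An example with cyclic pre-emption}

Consider a Hobson--Liu game with three players, indexed modulo $3$. Let $a,b>0$, let $q$ be as in \eqref{eq:hq}, and set
\[
\sG^i_i=q,\qquad\sG^i_{i+1}=(1-a)q,\qquad\sG^i_{i-1}=(1+b)q .
\]
Ties are penalised as in the proof of Theorem~\ref{thm:sharp}. Whoever stops at the vertex, some other player would like to pre-empt her. The pattern is that of the quitting game of Flesch, Thuijsman and Vrieze \cite{FTV}.

\begin{prop}
This game has an SPNE if and only if $b>a$. In that case there is an SPNE in which each player stops only at the vertex, at rate $\kappa=1/(\ell(b-a))$ per unit of local time.
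\end{prop}

\begin{proof}
If $b>a$, take $v^i=1-y/\ell$ on every ray. Then $v^i\geq g^i=(1-y/\ell)^2$, with equality at the vertex. The measure $-\Delta v^i$ is an atom at the vertex of size $1/\ell=\kappa(b-a)$. So we have a solution, and Theorem~\ref{thm:verification} applies.

Suppose that $b\leq a$ and that there is an SPNE. As before, the sets $S_j$ are disjoint. If none contains the vertex, then $\bar\tau>0$ from the vertex, so the average of the three payoffs is at most $\EE_0[e^{-\rho\bar\tau}q(X_{\bar\tau});\bar\tau<\infty]<1$. But each player can obtain $1$ by stopping at once. Hence $0\in S_j$ for some $j$. As in the proof that (iii) fails, Player $j-1$ then has no best response on her own open ray.
\end{proof}

\begin{remark}
By Remark~\ref{rem:pairwise}, the matrix $M(0)$ is admissible when $b>a$, and the equilibrium rate diverges as $b\downarrow a$. When $b=a$ the matrix is skew-symmetric, and so semimonotone, yet there is no SPNE. The strict inequality in Assumption~\ref{ass:order} therefore cannot be replaced by a weak one.
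\end{remark}

\end{document}
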